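# Reachable states of the inertial perceptron: one time-dependent field is as powerful as message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field dynamics of the spherical random perceptron can be written for any covariance of the Gaussian noise. Here we ask which states are obtained as this covariance is varied, and we answer for the harmonic potential, with positive mass and ordinary friction. We consider continuous noise kernels, not necessarily stationary, and times independent of the system size. We prove that the gap distributions reached from a random start have the same closure as those produced by first-order algorithms, such as message passing. Kernels of rank one suffice. In the absence of thermal noise, a force of fixed direction, whose scalar amplitude does not depend on the realisation of the disorder, brings the system from any initial condition arbitrarily close to any of these distributions. In particular it reaches the algorithmic threshold energy. Inertia cannot be dropped in general: with fewer constraints than variables, the overdamped dynamics misses some of these distributions.

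## I. Introduction

The state of a glass depends on how it was prepared. Even in mean field, the energy reached by relaxation can remember the initial temperature [1]. Active forces displace the glass transition [2], and forcing along a random direction acts much like shear [3]. A natural setting for these effects is the spherical random perceptron, the simplest mean-field model with a jamming transition [4].

Agoritsas, Biroli, Urbani and Zamponi [5] derived the dynamical mean-field equations of this model for an arbitrary noise kernel $\Gamma_C(t,t')$. Among their examples is a constant force with a random direction. Such equations are normally used by choosing a kernel and computing the resulting state. Their generality suggests the inverse questions: *(i)* which states can be produced by some kernel; *(ii)* how low an energy can be reached; *(iii)* how complicated the noise has to be.

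The analogous questions for algorithms have recently been settled. Building on work on spin glasses [6], El Alaoui and Sellke [7] and Montanari and Zhou [8] constructed incremental message passing algorithms for the perceptron. Huang, Sellke and Sun [9] then characterised all the gap distributions attainable by Lipschitz algorithms, and attained them by message passing. These algorithms store many vectors and apply specially designed nonlinear functions to the gaps. A driven particle has only a position and a velocity, and it feels one fixed potential. Its dynamics falls under the hardness result of Ref. [9], and one would expect it to be much weaker than that bound.

In this work we show that it is not weaker. We take the harmonic potential, a mass $m>0$, a friction $\gamma>0$ and the force $a(t)\xi$, where $\xi$ is one Gaussian vector. We prove that a suitable amplitude $a(t)$ makes the particle reproduce, to any accuracy, the gap distribution of any first-order algorithm. For algorithms that are rotation covariant and use no randomness besides $\xi$, it reproduces the output vector itself. The amplitude is fixed in advance and involves no feedback. It is not stationary, and we obtain no useful bound on its size or duration.

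Low-temperature Langevin dynamics is known to reach the algorithmic threshold of pure spherical spin glasses [10]. Control of mean-field landscapes has been studied with $N$-dimensional controls adapted to the sample [11, 12]. To our knowledge, the reach of a scalar, sample-independent control has not been determined before.

Our method borrows the saturation idea of geometric control [13, 14], recently applied to bilinear wave and Schrödinger equations [15]. It also uses the device of computing and uncomputing in registers whose content is arbitrary [16], and the extraction of monomials from ridge functions [17].

We define the problem in Sec. II, construct the protocol in Sec. III, and determine all the reachable gap distributions in Sec. IV. The main results are summarised in Secs. III E and IV C.

## II. The driven perceptron and first-order algorithms

Let $F$ be an $M\times N$ matrix with independent centred Gaussian entries of variance $1/N$, with $M/N\to\alpha\in(0,\infty)$. We write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$, so that the sphere is $\|x\|=1$. For $w\in\mathbb R$, the Hamiltonian and the force are

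$$
\mathcal H(x)=\frac12\sum_{\mu=1}^M\sigma(r_\mu)^2,\qquad r=Fx,\qquad \sigma(r)=(w-r)_+,\qquad f(x)=-\nabla\mathcal H=F^{T}\sigma(Fx).
\tag{1}
$$

The *gap distribution* of $x$ is $\mathcal L[x]=M^{-1}\sum_\mu\delta_{r_\mu}$. Distributions are compared in the Wasserstein distance $W_2$, in which the energy is continuous.

We study the equation of motion of Ref. [5], keeping its inertial term and taking a memoryless friction:

$$
m\ddot x+\gamma\dot x=-\hat\nu(t)\,x+f(x)+\eta(t),\qquad \hat\nu=m\|\dot x\|^2+\langle x,f(x)+\eta\rangle .
\tag{2}
$$

The components $\eta_i$ are independent centred Gaussian processes with covariance $\Gamma_C(t,t')$. The particle starts at rest. Its initial position may depend on $F$ but is independent of the noise; Gibbs initial conditions at any temperature are therefore allowed. Except in Sec. IV D, we assume $m,\gamma>0$. A *pulse* is the special case

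$$
\eta(t)=a(t)\,\xi,\qquad \Gamma_C(t,t')=a(t)a(t'),
\tag{3}
$$

where $\xi$ is a standard Gaussian vector and $a$ is deterministic, smooth and supported in some interval $(0,t_f)$. Kernels and times never depend on $N$.

A *first-order algorithm* (compare Ref. [18]) is a finite list of instructions, independent of $N$. It starts from independent standard Gaussian vectors in $\mathbb R^N$ or $\mathbb R^M$, called *seeds*. Each new vector is obtained in one of two ways:

- by multiplying an earlier vector by $F$, by an auxiliary independent copy of $F$, or by the transpose of one of these;
- by applying a Lipschitz function, coordinate by coordinate, to earlier vectors of the same length.

The output is one of these vectors, $x^\star\in\mathbb R^N$, normalised so that $\|x^\star\|\to1$. We call the algorithm *isotropic* if it uses no auxiliary matrix, its seeds are in $\mathbb R^N$, and the functions it applies in $\mathbb R^N$ are linear.

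Our goal is to compare the $W_2$-closures of three sets of large-$N$ limits:

- $\mathcal M_{\rm alg}$, for the gap distributions of first-order algorithms;
- $\mathcal M_{\rm noise}$, for those of Eq. (2) at finite times, with $x(0)$ uniform on the sphere and any continuous kernel;
- $\mathcal M_{\rm pulse}$, for the same with pulses only.

The existence of these limits, in probability, follows from Sec. III A.

## III. Construction of the pulse through the mean-field limit

The strategy has four steps.

1. In the thermodynamic limit, Eq. (2) becomes a deterministic equation in a Hilbert space. A control designed there works for typical samples (Sec. III A).
2. Near $\xi$, the amplitude controls the stiffness $\hat\nu(t)$ of a transverse oscillator. The two quadratures of this oscillator act as registers, in which any combination of nested forces can be accumulated (Sec. III B).
3. These combinations contain the output of every isotropic algorithm with seed $\xi$ (Sec. III C).
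4. A strong constant force, applied first, erases the initial condition (Sec. III D).

### A. The thermodynamic limit as a Hilbert space

Let $\mathcal X$ (weights) and $\mathcal R$ (gaps) be two copies of the $L^2$ space of a sequence of independent standard Gaussian coordinates. Let $Z:\mathcal X\to\mathcal R$ be an isometry sending an orthonormal basis to the coordinates of $\mathcal R$. Let $J:\mathcal R\to\mathcal X$ be an isometry sending an orthonormal basis to the even coordinates of $\mathcal X$. The odd coordinates represent the seeds. We define the bounded operators

$$
\mathsf F=Z+\alpha^{-1/2}J^*,\qquad \mathsf F^T=\alpha^{1/2}J+\alpha Z^* .
\tag{4}
$$

Orthogonal Gaussian variables are independent, which gives the following property.

**(O)** If $\phi$ is a function of $Z\mathcal V$, with $\mathcal V$ a closed subspace, then $Z^*\phi\in\mathcal V$. If $x$ is a function of the seeds and of $J\mathcal W$, with $\mathcal W$ a closed subspace, then $J^*x\in\mathcal W$.

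An algorithm that uses only $F$ and seeds in $\mathbb R^N$ can be run in $\mathcal X$ and $\mathcal R$ using Eq. (4). By induction, each gap variable is a Lipschitz function of finitely many $Zx$, with $x$ an earlier weight variable. Likewise, each weight variable is a Lipschitz function of seeds and of finitely many $J\phi$, with $\phi$ an earlier gap variable. All of them are thus sub-Gaussian.

We use state evolution in the form of Ref. [19], Theorem 2.10 and Appendix F: *the joint empirical distribution of the coordinates of the vectors in $\mathbb R^N$, or in $\mathbb R^M$, converges in $W_2$, in probability, to the joint law of the corresponding variables.* The starred terms in Eq. (4) are the Onsager terms of that theorem, written through Stein's formula.

By the same theorem, an auxiliary matrix returns a Gaussian variable independent of $Z$ and $J$, plus a linear combination of earlier variables. On the weight side these Gaussians can be represented by further seeds. On the gap side they, and the seeds in $\mathbb R^M$, can be represented by combinations of $\mathsf F\xi'$ for further seeds $\xi'$. One only has to subtract from each $\mathsf F^T\phi$ its components along these $\xi'$. From now on we may therefore assume that algorithms use only $F$ and seeds in $\mathbb R^N$.

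We say that a random sequence $x_N\in\mathbb R^N$ *has limit* $x\in\mathcal X$ if, for every $\delta>0$, some vector of some algorithm is within $\delta$ of $x_N$ with probability tending to one, and its variable is within $\delta$ of $x$. Inner products of such sequences converge, and $\mathcal L[x_N]$ converges to the law of $\mathsf Fx$. Moreover $f(x_N)$ has limit $f(x):=\mathsf F^T\sigma(\mathsf Fx)$, because $\|F\|_{\rm op}$ is bounded with probability tending to one.

**Lemma 1.** *Let $\eta=\sum_{k\le K}a_k(t)\xi_k$, with seeds $\xi_k$ and continuous $a_k$. If the initial data of Eq. (2) have limits, then the limit of $(x(t),\dot x(t))$ exists and solves Eq. (2) in $\mathcal X$. Also, for any noise, when $\|F\|_{\rm op}$, $\|\dot x(0)\|$ and $\int\|\eta\|dt$ are bounded, the final state is a Lipschitz function of the initial state and of $\eta\in L^1$, uniformly in $N$.*

*Proof.* We have $\|x\|=1$ and $m\,\frac{d}{dt}\|\dot x\|\le\|f\|+\|\eta\|$, so solutions are bounded. On bounded sets the vector field has Lipschitz constant $C(1+\|\eta(t)\|)$, with $C$ independent of $N$. Gronwall's lemma gives the second claim. It also shows that the Euler scheme converges uniformly in $N$, and in $\mathcal X$. Each Euler step involves only $f$, linear combinations and inner products, so it preserves limits. ∎

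This passage through discrete time follows Ref. [20]. To connect with Ref. [5], apply $\mathsf F$ to the limit equation. With $\phi=\sigma(\mathsf Fx(t))$, the force on the gap is

$$
\mathsf F\mathsf F^T\phi=\phi+\alpha^{1/2}ZJ\phi+\alpha\,\mathsf FZ^*\phi .
$$

The three terms are the bare force, the self-consistent noise and the retarded reaction of the effective process.

### B. Steering with one amplitude: the two-register method

Let $\mathcal E_0=\mathbb R\xi$. Let $\mathcal E_{k+1}$ be spanned by $\mathcal E_k$ and by the forces $f(e)$, where $e\in\mathcal E_k$, $\|e\|=1$ and $\langle e,\xi\rangle>0$. Let $\mathcal E$ be the closure of $\bigcup_k\mathcal E_k$. The next result uses only that $f$ is a Lipschitz map of a Hilbert space.

**Proposition 2.** *Let $e\in\mathcal E$ be a unit vector with $\langle e,\xi\rangle\ge0$. There are continuous amplitudes $a$ for which the solution of Eq. (2) in $\mathcal X$, with $\eta=a\xi$ and initial state $(\xi,0)$, ends arbitrarily close to $(e,0)$.*

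*Proof.* By continuity we may assume $\langle e,\xi\rangle>0$.

*Step 1: the stiffness as a control.* Write $x=c\,\xi+y$, with $y\perp\xi$, $\|y\|<1$ and $c=(1-\|y\|^2)^{1/2}$. Let $g(y)$ be the component of $f(x)$ orthogonal to $\xi$. It is Lipschitz on every ball of radius smaller than one. Suppose that, for some continuous function $\nu(t)$,

$$
m\ddot y+\gamma\dot y+\nu(t)\,y=g(y),\qquad \|y\|<1 .
\tag{5}
$$

Then $x$ solves Eq. (2) with $a=m\ddot c+\gamma\dot c+\nu c-\langle f(x),\xi\rangle$. Indeed both components of the equation hold with multiplier $\nu$, and $\|x\|=1$ forces $\nu=\hat\nu$. It is therefore enough to steer $y$ from rest at $0$ to rest at $y^\star=e-\langle e,\xi\rangle\xi$, with $\nu$ free.

*Step 2: the registers.* Put $D(t)=e^{-\gamma t/m}$. Let $u(t)\in\mathbb R^2$ be a smooth curve with

$$
u_1\dot u_2-u_2\dot u_1=D(t).
\tag{6}
$$

Differentiating shows that $m\ddot u+\gamma\dot u$ is parallel to $u$. This defines $\nu$ through $m\ddot u+\gamma\dot u+\nu u=0$. Introduce the time $\tau=(e^{\gamma t/m}-1)/\gamma$, so that $d\tau=dt/(mD)$. Let $A,B\in\xi^\perp$ solve

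$$
\frac{dA}{d\tau}=-u_2\,g(y),\qquad \frac{dB}{d\tau}=u_1\,g(y),\qquad y=u_1A+u_2B .
\tag{7}
$$

Then $\dot y=\dot u_1A+\dot u_2B$, and a second differentiation gives Eq. (5). The initial state is $A=B=0$.

*Step 3: shears.* Forget the constraint (6) for the moment. Holding $u=(\rho,0)$ or $u=(0,\rho)$ for a time $\tau>0$, with $\rho\neq0$ of either sign, gives the maps

$$
(A,B)\mapsto\big(A,\;B+\tau\rho\,g(\rho A)\big),\qquad (A,B)\mapsto\big(A-\tau\rho\,g(\rho B),\;B\big).
\tag{8}
$$

They are allowed when $\|\rho A\|<1$ and $\|\rho B\|<1$, respectively. Write $(A,B)\rightsquigarrow(A',B')$ if finite sequences of allowed shears lead from the first pair arbitrarily close to the second. This relation is transitive, since shears are continuous maps with open domains.

Let $\mathcal T$ be the set of $y\in\xi^\perp$ such that, for all $A$, $B$ and all real $\lambda$,

$$
(A,B)\rightsquigarrow(A+\lambda y,B)\qquad\text{and}\qquad (A,B)\rightsquigarrow(A,B+\lambda y).
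$$

It is a closed linear subspace. We claim that $g(y)\in\mathcal T$ whenever $y\in\mathcal T$ and $\|y\|<1$. Take $\rho$ small, with the sign of $\lambda\ne0$. Translate $A$ by $y/\rho$, apply the first shear for the time $\lambda/\rho$, and translate back:

$$
(A,B)\rightsquigarrow\Big(A+\frac y\rho,\,B\Big)\rightsquigarrow\Big(A+\frac y\rho,\;B+\lambda g(y+\rho A)\Big)\rightsquigarrow\big(A,\;B+\lambda g(y+\rho A)\big).
\tag{9}
$$

As $\rho\to0$, the previous content of $A$ drops out of the force, and $B$ is translated by $\lambda g(y)$. The second shear, with the opposite sign of $\rho$, does the same for $A$. This proves the claim.

By induction $\mathcal E_k\subset\mathbb R\xi+\mathcal T$, hence $y^\star\in\mathcal T$ and $(0,0)\rightsquigarrow(y^\star,0)$. We append a very short shear with $u=(1,0)$. This yields a piecewise constant, nonvanishing control $\bar u$ on an interval $0\le\tau\le S$. It ends at $(1,0)$, keeps $\|y\|$ below some $c_0<1$, and leaves $(A,B)$ as close as we wish to $(y^\star,0)$.

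*Step 4: restoring the constraint.* In polar form $u=R(\cos\theta,\sin\theta)$, Eq. (6) reads $d\theta/d\tau=mD^2/R^2$. The radius $R>0$ is free, and $D$ is bounded below on $[0,S]$.

Cut each piece of $\bar u$ into intervals of length between $h/2$ and $h$. On each interval, first set $R=h$ until $\theta$ equals the argument of $\bar u$ modulo $2\pi$. This takes a time $O(h^2)$. Then set $R=|\bar u|$, during which $\theta$ moves by $O(h)$. The resulting controls $u_h$ are bounded and converge to $\bar u$ in $L^1$. At each time, either $|u_h|=h$ or $|u_h-\bar u|=O(h)$.

Fix $c_1\in(c_0,1)$ and compose $g$ with the projection on the ball of radius $c_1$, which makes it globally Lipschitz. By Gronwall's lemma the solutions of Eq. (7) converge uniformly as $h\to0$. The alternative above then gives $\sup\|y\|<c_1$ for small $h$, so the projection never acts.

At fixed $h$, replace $R$ by smooth functions $R_n$ with $\min R\le R_n\le R$, equal to $R$ outside shrinking neighbourhoods of its jumps. The angles converge uniformly, so the new controls equal $(R_n/R)u_h+o(1)$ uniformly and converge in $L^1$. The same argument applies, and $R_n/R\le1$ preserves the bound on $y$.

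Near the final time $R_n=1$ and $\theta=O(h)$ modulo $2\pi$. Thus

$$
y=A\cos\theta+B\sin\theta,\qquad \dot y=D\,(B\cos\theta-A\sin\theta)
$$

are arbitrarily close to $y^\star$ and $0$. Since $\|y^\star\|<1$, the state $(x,\dot x)$ is close to $(e,0)$. ∎

### C. The span of the forces: saturation

The particle only ever evaluates one function, $\sigma$, at points of the sphere. We now show that this is no limitation.

**Proposition 3.** *Every weight variable of an isotropic algorithm whose only seed is $\xi$ belongs to $\mathcal E$.*

*Proof.* Let $\mathcal R_0\subset\mathcal R$ consist of the functions of $Z\mathcal E$. The elements of $\mathcal E_k$ are computed by algorithms whose weight variables all lie in $\mathcal E_k$. Hence $\mathsf F\mathcal E\subset\mathcal R_0$. Define the closed subspace

$$
\mathcal S=\{\phi\in\mathcal R_0: J\phi\in\mathcal E\}=\{\phi\in\mathcal R_0:\mathsf F^T\phi\in\mathcal E\},
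$$

where the two descriptions agree by (O). By construction and continuity,

$$
\sigma(\mathsf Fe)\in\mathcal S\qquad\text{for } e\in\mathcal E,\ \|e\|=1,\ \langle e,\xi\rangle>0 .
\tag{10}
$$

It suffices to prove that $\mathcal S$ contains every Lipschitz function of finitely many variables in $\mathsf F\mathcal E$. The proposition then follows by induction over the instructions.

*Step 1: smoothing.* Let $\Psi(r,s)=\mathbb E\,\sigma(r+\sqrt s\,G)$, with $G$ standard Gaussian. Call $s>0$ *available* if there are unit vectors $z_n\in\mathcal E$ and vectors $y_n\in\mathcal X$, both tending weakly to zero, such that $\|y_n\|^2\to s$ and $\mathsf Fz_n-Zy_n\to0$ in probability. For such $s$,

$$
\Psi\big(\mathsf Fe,\;s(1-\|e\|^2)\big)\in\mathcal S\qquad\text{for } e\in\mathcal E,\ \|e\|<1,\ \langle e,\xi\rangle>0 .
\tag{11}
$$

To see this, apply Eq. (10) to the normalisation of $e+(1-\|e\|^2)^{1/2}z_n$, whose norm tends to one. The Gaussian $Zy_n$ becomes independent of any finite set of coordinates, hence of any fixed elements of $\mathcal R$. The variables in Eq. (10) are bounded in $L^2$, so they converge weakly to the one in Eq. (11). A closed subspace is weakly closed.

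*Step 2: a first source of randomness.* Let $G_0=\mathsf F\xi=Z\xi$. By Eq. (10), the unit vector $e'=J\sigma(G_0)/\|\sigma(G_0)\|$ lies in $\mathcal E$, and it is orthogonal to $\xi$. The variable $Y=\mathsf Fe'$ is a function of $G_0$ plus the independent Gaussian $Ze'$. So $(G_0,Y)$ has a continuous positive density.

Applying Eq. (10) to $\xi$ and to $\xi\cos\epsilon\pm e'\sin\epsilon$, we find that $\mathcal S$ contains

$$
b_\epsilon=\sum_\pm\sigma(G_0\cos\epsilon\pm Y\sin\epsilon)-2\sigma(G_0)=\big(\epsilon|Y|-|G_0-w|\big)_++O_{L^2}(\epsilon^2).
$$

The main term has norm at least a constant times $\epsilon^{3/2}$, and it vanishes with probability tending to one. Thus $\hat b_\epsilon=b_\epsilon/\|b_\epsilon\|$ tends to zero in probability, hence weakly. The unit vectors $z_\epsilon=J\hat b_\epsilon\in\mathcal E$ satisfy $\mathsf Fz_\epsilon=Zz_\epsilon+\alpha^{-1/2}\hat b_\epsilon$. Therefore $s=1$ is available.

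Now replace $e$ by $te$ in Eq. (11) and let $t\downarrow0$. The limit is the positive constant $\Psi(0,1)$, so $1\in\mathcal S$. The first derivative in $t$ is $-\mathbb P(G<w)\,\mathsf Fe$. By linearity, $\mathsf F\mathcal E\subset\mathcal S$.

*Step 3: an interval of variances.* Define $e_0=\xi$, $G_n=Ze_n$ and $e_{n+1}=JG_n$. The $e_n$ are orthonormal, and

$$
\mathsf Fe_n=G_n+\alpha^{-1/2}G_{n-1},\qquad G_{-1}=0 .
\tag{12}
$$

By induction, using Step 2, $e_n\in\mathcal E$ and $G_n\in\mathcal S$. For $z_n=e_n\cos\vartheta+e_{n+1}\sin\vartheta$, Eq. (12) gives $\mathsf Fz_n=Zy_n$, where $y_n$ tends weakly to zero and

$$
\|y_n\|^2=1+\alpha^{-1}+\alpha^{-1/2}\sin2\vartheta\qquad(n\ge1).
$$

All the values in an open interval $I\subset(0,\infty)$ are thus available. By Eq. (11), for $s\in I$ and $e\in\mathcal E$ with $\langle e,\xi\rangle>0$, we have $\Psi(t\,\mathsf Fe,s)\in\mathcal S$ for all small $t>0$.

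*Step 4: even polynomials.* Let $\mathcal E^\circ$ be the subspace of $e\in\mathcal E$ for which $\mathsf Fe$ has all moments. The $r$-derivatives of $\Psi(r,s)$ are bounded. For $e\in\mathcal E^\circ$ we may therefore differentiate $n$ times at $t=0$, in $L^2$, and obtain $\partial_r^n\Psi(0,s)\,(\mathsf Fe)^n\in\mathcal S$.

Since $\partial_r^2\Psi$ is a Gaussian density centred at $w$, the coefficient is a nonzero multiple of the Hermite polynomial $\mathrm{He}_{n-2}(w/\sqrt s)$. For even $n\ge2$, it is nonzero for some $s\in I$, even when $w=0$. So $(\mathsf Fe)^n\in\mathcal S$ for all even $n$, on an open half-space of $\mathcal E^\circ$. By polarisation, $\mathcal S$ contains every product of an even number of variables in $\mathsf F\mathcal E^\circ$.

*Step 5: odd polynomials.* By Eq. (12), $G_j\in\mathsf F\mathcal E^\circ$, so $q_j=J(G_j^2-1)/\sqrt2$ belongs to $\mathcal E$. The $q_j$ are orthonormal and orthogonal to all the $e_n$. Hence the variables

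$$
\mathsf Fq_j=Zq_j+(G_j^2-1)/\sqrt{2\alpha}
$$

are independent and identically distributed, with all moments finite and third moment $8(2\alpha)^{-3/2}$. Let $Q$ be a product of an odd number of variables in $\mathsf F\mathcal E^\circ$. By Step 4, $Q\,K^{-1}\sum_{j\le K}(\mathsf Fq_j)^3\in\mathcal S$. As $K\to\infty$, this converges in $L^2$ to a nonzero multiple of $Q$.

Thus $\mathcal S$ contains all polynomials in variables of $\mathsf F(\bigcup_k\mathcal E_k)$. These variables are sub-Gaussian, so polynomials are dense in the $L^2$ space of any finite family of them. Hence $\mathcal S$ contains their Lipschitz functions. By continuity the same holds for variables in $\mathsf F\mathcal E$. ∎

### D. Erasing the initial condition

The following estimate is deterministic and holds at finite $N$.

**Lemma 4.** *Assume that $\|f\|\le K$ on the unit ball and $\frac12\le\|\xi\|\le2$. Let $n=\xi/\|\xi\|$, and assume $\langle x(0),n\rangle\ge-\frac12$ and $\dot x(0)=0$. For every $\delta>0$ there are $a_0$ and $t_0$, depending only on $\delta,K,m,\gamma$, such that the constant force $a_0\xi$ gives $\|x(t_0)-n\|+\|\dot x(t_0)\|\le\delta$.*

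*Proof.* Put $\Lambda=a_0\|\xi\|$, $c=\langle x,n\rangle$ and $d^2=\|x-n\|^2=2(1-c)$. The function

$$
L=\tfrac m2\|\dot x\|^2+\tfrac\Lambda2d^2+\big(\mathcal H(x)-\mathcal H(n)\big)/N
$$

satisfies $\dot L=-\gamma\|\dot x\|^2$. Its last term is at most $Kd\le\Lambda d^2/4+K^2/\Lambda$ in absolute value. In particular $\|\dot x\|$ and $\int_0^\infty\|\dot x\|^2dt$ are bounded in terms of $\Lambda,K,m,\gamma$.

From $L\le L(0)\le\frac32\Lambda+2K$ we get $c\ge-\frac34$ when $\Lambda\ge16K$, and hence $1-c^2\ge d^2/8$. Projecting Eq. (2) on $n$ gives

$$
m\ddot c+\gamma\dot c+mc\|\dot x\|^2=\Lambda(1-c^2)+\langle f,\,n-cx\rangle\;\ge\;\frac{\Lambda d^2}{16}-\frac{K^2}{2\Lambda},
$$

where we used $\|n-cx\|^2=1-c^2$. The time integral of the left side is bounded. The average of $\Lambda d^2$ over $[0,t_0]$ is therefore at most $8K^2/\Lambda+O(1/t_0)$, and that of $L$ is at most $7K^2/\Lambda+O(1/t_0)$.

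As $L$ decreases, $L(t_0)\le8K^2/\Lambda$ for large $t_0$. Then $\frac m2\|\dot x\|^2+\frac\Lambda4d^2\le9K^2/\Lambda$ at time $t_0$, and it remains to take $a_0$ large. ∎

### E. Summary: a pulse executes an algorithm

**Theorem 1.** *Let $\alpha,m,\gamma>0$ and $w\in\mathbb R$. Let $x^\star$ be the output of an isotropic algorithm whose only seed is $\xi$, and let $\epsilon>0$. There is a pulse $a(t)\xi$, of duration $t_f$, such that for every initial position independent of $\xi$,*

$$
\mathbb P\big(\|x(t_f)-x^\star\|+\|\dot x(t_f)\|\le\epsilon\big)\to1 .
$$

*The amplitude depends only on $\alpha,w,m,\gamma,\epsilon$ and the list of instructions.*

*Proof.* Let $e\in\mathcal X$ be the limit of $x^\star$. Changing the signs of $\xi$ and $a$ if necessary, we may assume $\langle e,\xi\rangle\ge0$. Propositions 2 and 3 give an amplitude that steers $(\xi,0)$ close to $(e,0)$ in $\mathcal X$. By Lemma 1 it works at large $N$, from every state within some $\delta$ of $(\xi/\|\xi\|,0)$.

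We precede it by the constant force of Lemma 4, whose hypotheses hold with probability tending to one. Finally we approximate the resulting amplitude in $L^1$ by a smooth one with compact support, using Lemma 1 again. ∎

## IV. The full set of reachable gap distributions

General algorithms use many seeds and may act nonlinearly on the weights. We now show that neither feature matters for the gap distribution. Both arguments rest on rotation invariance, in the spirit of Ref. [21].

### A. Reduction to isotropic algorithms

**Lemma 5.** *Every first-order algorithm has the same limiting gap distribution as some isotropic algorithm.*

*Proof.* Write each of its weight variables as $x=x^\perp+JJ^*x$, with $J^*x^\perp=0$. Let $\zeta_1,\dots,\zeta_k$ be an orthonormal basis of the span of the $x^\perp$.

By (O), $J^*x$ is a combination of earlier gap variables $\phi$. For each of them, $J\phi=\alpha^{-1/2}\mathsf F^T\phi-\alpha^{1/2}Z^*\phi$, and $Z^*\phi$ is a combination of earlier weight variables. By induction, an isotropic algorithm reproduces all the variables when it is run with the $\zeta_j$ in place of seeds.

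In such a run every weight variable has the form $x=\sum_j\lambda_j\zeta_j+Jb$, where $b$ is a combination of earlier gap variables. Then $\mathsf Fx=Zx+\alpha^{-1/2}b$. The Gaussians $Zx$ have covariances $\lambda\cdot\lambda'+\mathbb E[bb']$, and $Z^*\phi$ is determined by the linear regression of $\phi$ on them.

Recursively, the norms of the weight variables and the joint law of the gap variables are therefore the same for all orthonormal families in $\ker J^*$. True seeds form such a family. ∎

### B. Reduction to a single seed

**Lemma 6.** *The limiting gap distribution of an isotropic algorithm is a $W_2$-limit of those of isotropic algorithms with one seed.*

*Proof.* Let the seeds be $\xi_1,\dots,\xi_k$, and put $\Sigma=F^TF$. The spectral distribution of $\Sigma$ converges to the Marchenko–Pastur law $\pi$, which has an atom $(1-\alpha)_+$ at zero and a density on an interval. The extreme nonzero eigenvalues converge to the ends of that interval [22].

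For a new seed $\xi$ and a bounded piecewise continuous function $\chi$, we have $\langle\xi,\chi(\Sigma)\xi\rangle\to\int\chi\,d\pi$. Polynomial approximation in $L^2(\pi)$ shows that $\chi(\Sigma)\xi$ can be approximated by isotropic algorithms with the single seed $\xi$.

Let $\Pi_0$ project on $\ker F$. The output splits as $x^\star=x'+\sum_j\lambda_j\Pi_0\xi_j$, with fixed coefficients $\lambda_j$. Here $x'$ is the output obtained from the seeds $\xi_j'=(1-\Pi_0)\xi_j$, and $Fx^\star=Fx'$.

Fix $\delta>0$. Partition $(0,\infty)$ into finitely many intervals $I_l$ of positive $\pi$-measure. Let $F_\delta$ be obtained from $F$ by replacing the singular values whose squares lie in $I_l$ by one constant, for each $l$. For a fine enough partition, $\|F-F_\delta\|_{\rm op}\le\delta$ with probability tending to one. Choose bounded piecewise continuous functions with

$$
\chi_j(0)=0,\qquad \int_{I_l}\chi_i\chi_j\,d\pi=\delta_{ij}\,\pi(I_l),
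$$

and set $\tilde\xi_j=\chi_j(\Sigma)\xi$.

In the spectral subspace of each $I_l$, the projections of the families $(\tilde\xi_j)$ and $(\xi_j')$ have the same nondegenerate limiting Gram matrix. So there is an orthogonal matrix $U$, a function of $\Sigma$ and the seeds, that preserves these subspaces and satisfies $\|U\xi_j'-\tilde\xi_j\|\to0$.

Given $\Sigma$ and the seeds, the law of $F_\delta$ is invariant under left rotations. The matrices $F_\delta U$ and $F_\delta$ have the same Gram matrix, so they have the same conditional law. By isotropy, running the algorithm with $(F_\delta,U\xi')$ gives the same gap vectors and the same norms as running it with $(F_\delta U,\xi')$. These have the same law as for $(F_\delta,\xi')$.

On bounded sets, the output is Lipschitz in the matrix and the seeds, with a constant depending only on the algorithm and on $\alpha$. Hence the output $\tilde x$ obtained from $(F,\tilde\xi)$ has a norm and a gap distribution within $O(\delta)+o(1)$ of those of $x'$.

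The vector $\tilde x$ is orthogonal to $\ker F$. Adding $(\sum_j\lambda_j^2)^{1/2}\,\Pi_0\xi$ restores the norm to $1+O(\delta)$ without changing the gaps. Replacing the spectral functions by polynomials and normalising gives the required algorithm. ∎

### C. Summary: the range of the mean-field dynamics

**Theorem 2.** *For the Hamiltonian (1), with $\alpha,m,\gamma>0$ and $w\in\mathbb R$,*

$$
\mathcal M_{\rm pulse}=\mathcal M_{\rm noise}=\mathcal M_{\rm alg}.
$$

*Moreover, for every $P\in\mathcal M_{\rm alg}$ and $\epsilon>0$ there is a pulse such that, for every initial position independent of $\xi$, we have $W_2(\mathcal L[x(t_f)],P)+\|\dot x(t_f)\|\le\epsilon$ with probability tending to one.*

*Proof.* The last statement follows from Lemmas 5 and 6 and Theorem 1. It implies $\mathcal M_{\rm alg}\subset\mathcal M_{\rm pulse}$, and clearly $\mathcal M_{\rm pulse}\subset\mathcal M_{\rm noise}$.

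For a continuous kernel, Mercer's theorem gives $\eta=\sum_ka_k(t)\xi_k$ with continuous $a_k$. By the law of large numbers, $\int\|\eta-\sum_{k\le K}a_k\xi_k\|^2dt$ converges as $N\to\infty$ to a constant, which vanishes as $K\to\infty$. A uniform initial position is a normalised seed. By Lemma 1, $x(t)$ has a limit in $\mathcal X$, so it is approximated by algorithms. Thus $\mathcal M_{\rm noise}\subset\mathcal M_{\rm alg}$. ∎

Define the algorithmic threshold energy

$$
E_{\rm alg}=\inf_{P\in\mathcal M_{\rm alg}}\frac\alpha2\int(w-r)_+^2\,dP(r).
$$

**Corollary.** *For every $\epsilon>0$ there is a pulse after which, with probability tending to one, $\mathcal H(x(t))/N\le E_{\rm alg}+\epsilon$ at all times $t\ge t_f$. From a uniform start, no continuous kernel gives a limiting energy below $E_{\rm alg}$ at any fixed time.*

This follows from Theorem 2, because $\mathcal H/N+\frac m2\|\dot x\|^2$ cannot increase once the force is off. By rotation invariance, for uniform or Gibbs initial conditions the vector $\xi$ may be replaced by $(1,\dots,1)$ in both statements. The pulse is then a uniform magnetic field.

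The results of Ref. [9], which we have not used so far, make the reachable set explicit. According to their Theorem 1.5 (Theorem 1.13 in precise form), the distributions attainable by Lipschitz algorithms form the $W_2$-closure of the laws of

$$
\int_0^1\sqrt{p'(s)}\;b_s\,ds+\int_0^1\sqrt{(sp)'(s)}\;\varsigma_s\,d\mathsf B_s,
\qquad
\mathbb E\Big[b_s^2+\frac{(sp)'(s)}{p(s)}(\varsigma_s-1)^2\Big]\le\frac1\alpha\quad\text{for all } s .
\tag{13}
$$

Here $p:[0,1]\to[0,1]$ is increasing and absolutely continuous, with $p(1)=1$. The processes $b$ and $\varsigma\ge0$ are progressively measurable for the Brownian motion $\mathsf B$ together with an independent uniform variable.

The algorithms that attain these laws in Ref. [9] are first-order algorithms with auxiliary matrices. Conversely, a first-order algorithm is Lipschitz where its inputs are bounded, and extends by Kirszbraun's theorem. The three sets of Theorem 2 therefore coincide with the closure of the laws (13).

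### D. The overdamped case

Inertia entered through the sign of $\rho$ in Eq. (8). After half an oscillation, a repulsive force acts on a register with the opposite sign. Without inertia the conclusion can fail.

**Proposition 7.** *Let $m=0$, $\gamma>0$, $\alpha<1$ and $\kappa=\sqrt{(1-\alpha)/\alpha}$. The point mass $\delta_{-\kappa}$ belongs to $\mathcal M_{\rm alg}$. However, there is $c(\alpha)>0$ such that, for a uniform start, any continuous kernel and any fixed $t$, we have $W_2(\mathcal L[x(t)],\delta_{-\kappa})\ge c(\alpha)$ with probability tending to one.*

*Proof.* Let $x_+=\kappa F^T(FF^T)^{-1}\mathbf 1$. Then $Fx_+=\kappa\mathbf 1$ and $\|x_+\|^2\to\kappa^2\alpha/(1-\alpha)=1$. The spectrum of $FF^T$ stays in a compact subset of $(0,\infty)$, so its inverse is approximated by polynomials. Hence $-x_+$ is approximated by algorithms, which proves the first claim.

The overlap $q=\langle x,x_+\rangle$ obeys

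$$
\gamma\dot q=-\hat\nu q+\frac\kappa N\sum_\mu\sigma(r_\mu)+\langle\eta,x_+\rangle\;\ge\;-\hat\nu q+\langle\eta,x_+\rangle .
$$

By independence, $q(0)$ and $\int_0^t|\langle\eta,x_+\rangle|\,dt'$ tend to zero in probability, while $\int_0^t|\hat\nu|\,dt'$ stays bounded. Therefore $q(t)\ge-o(1)$.

On the other hand $q=\kappa N^{-1}\mathbf 1^T(FF^T)^{-1}Fx$, which gives $\big|q+\|x_+\|^2\big|\le C(\alpha)\,W_2(\mathcal L[x],\delta_{-\kappa})$. The two bounds give the claim. ∎

## V. Conclusions

We have determined the range of the mean-field dynamics of the harmonic perceptron, with mass and ordinary friction, as the noise kernel runs over continuous covariances. Up to closure, it is the set of gap distributions of first-order algorithms, and rank-one kernels already fill it. Any limit on the energy that holds for all such driving protocols is therefore a limit on message passing as well. Several questions remain open.

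- **Stationary noise.** Our pulses are far from time-translation invariant. We do not know the range of stationary kernels, which describe ordinary active matter.
- **Temperature and cost.** The construction stores information at very small amplitude and uses very large forces. It gives no result at a fixed positive temperature, or under a bound on the injected power.
- **Low energies without inertia.** Proposition 7 excludes a state in which all the constraints are pushed the wrong way. It does not decide whether an overdamped system can be driven to $E_{\rm alg}$.
- **Other landscapes.** Proposition 2 and Lemma 4 use only that the force is a Lipschitz gradient. The harmonic potential enters the construction only through Proposition 3. An analogue of that statement for dense particle systems would be a first step towards deciding what a designed shear protocol can achieve.
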